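\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amssymb,amsmath}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}

\title{Many samples for the price of one:\\ Near-linear sparsifying transforms for arbitrary linear maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A\in\mathbb{R}^{n\times n}$ be any matrix whose rows have norm at most $1$.
Fuchs, Gross, Krahmer, Kueng and Mixon showed that after $O(n^3\log n)$ operations of preprocessing, the product of $A$ with a unit vector $x$ can be estimated to entrywise error $\gamma$ in $O(\gamma^{-2}n\log n)$ operations.
We replace the factor $\gamma^{-2}$ by $\log^4(\gamma^{-1}\log n)$ whenever $\gamma^{-2}\leq n^{c/\log\log n}$, and we save a factor $n^{\Omega(1/\log\log n)}$ for all smaller $\gamma\geq1/n$.
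The preprocessing drops to $\tilde O(n^{2+\beta})$ operations for any fixed $\beta>0$.
We also give a version whose error is proportional to the distance from $x$ to the vectors with an $s$-sparse image.
For an arbitrary orthogonal matrix and $s\leq n^{c/\log\log n}$, it recovers every $s$-sparse product to inverse polynomial precision in $n\log^{O(1)}n$ operations.
\end{abstract}

\section{Introduction}

A sparse output can make a linear transform much cheaper to evaluate.
This is well understood for the Fourier transform~\cite{HIKP}, for bounded orthonormal product bases~\cite{CIK} and for families of orthogonal polynomials~\cite{GGRRW}.
A transform learned from data has none of their structure, but it is usually applied to a long stream of vectors, so it pays to preprocess it.

Fuchs, Gross, Krahmer, Kueng and Mixon~\cite{FGKKM} took up this setting.
Let $\rho$ bound the largest row norm $\|A\|_{2\to\infty}$ of $A\in\mathbb{R}^{m\times n}$.
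Their main theorem says that a median of means of $O(\rho^2\gamma^{-2}\log(m/\eta))$ samples from a projective $2$-design estimates $Ax$ to entrywise error $\gamma\|x\|_2$ with probability $1-\eta$.
Each sample costs $O(m+n)$ operations once $\Theta(n^2)$ vectors of length $m$ have been stored.
If $Ax$ is nearly $s$-sparse, the estimate locates its large entries, which are then evaluated in $O(sn)$ operations.

Other methods lower the overheads in this result but keep the factor $\gamma^{-2}$.
Sampling coordinate $j$ with probability proportional to $x_j^2$, as in~\cite{CHW,Tang}, gives the same guarantee in $O(n+m\rho^2\gamma^{-2}\log(m/\eta))$ operations with no preprocessing.
Cherapanamjeri and Nelson~\cite{CN} estimate the distances from a query to $m$ points in $\tilde O(\gamma^{-2}(m+n))$ operations.
Quantized sketches, such as the recent ones in~\cite{KN,Smola}, shorten each sample to a few bits.
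A method that reads a whole sketch for each row cannot go much further, because in high dimension such a sketch needs $\Omega(\gamma^{-2})$ bits~\cite{AK}.

A second line of work uses the sparsity of the output.
Iwen and Spencer~\cite{IS} multiply $A$ by a compressed sensing matrix in advance; see also Pagh~\cite{Pagh}.
With CountSketch~\cite{CCF}, this gives entrywise error $\|f\|_2/\sqrt r$ in $\tilde O(rn)$ operations for square $A$, where $r\geq s$ and $f$ is the part of $Ax$ outside its $s$ largest entries.
An exactly sparse product then costs $\tilde O(sn)$, about the same as multiplying directly by the $s$ relevant rows.

Finally, one may preprocess $A$ for exact multiplication.
Table lookup saves polylogarithmic factors over small alphabets~\cite{Williams,LZ}.
Larsen and Williams~\cite{LW} save $2^{\Omega(\sqrt{\log n})}$ over the Boolean semiring.
Polynomial savings are known for matrices of bounded VC-dimension~\cite{ABM}, and for thin products in which the candidate vectors are announced in advance~\cite{AV}.
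None of these gives a superpolylogarithmic saving for an arbitrary real matrix and a vector that arrives online.

\subsection{Our approach}

We study the problem posed in~\cite{FGKKM}.
Write $\Sigma(A,s,\delta)$ for the set of unit vectors $x$ such that at most $s$ entries of $Ax$ exceed $\delta$ in magnitude, and let $h_\epsilon$ set to zero all entries of magnitude less than $\epsilon$.

\begin{problem}
\label{prob}
For $\epsilon>\delta\geq0$, build a data structure from $A$ that returns $h_\epsilon(Ax)$ quickly on each input $x\in\Sigma(A,s,\delta)$.
\end{problem}

Fix $\beta\in(0,1]$. Our savings are measured by the increasing function
\[
G(t):=t^{c/\log\log(t+16)},\qquad t\geq1,
\]
where $c>0$ is a small constant depending only on $\beta$.
For a square matrix with $\|A\|_{2\to\infty}\leq1$ and a unit vector $x$, we prove the following, each with high probability.

First, for $1/n\leq\gamma\leq1$ and after $\tilde O(n^{2+\beta})$ operations of preprocessing, $Ax$ can be estimated to entrywise error $\gamma$ in
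\begin{equation}
\label{eq.main}
O\bigg(n\log n\cdot\Big(1+\frac{\gamma^{-2}}{G(n)}\Big)\cdot\log^4\Big(\frac{\log n}{\gamma}\Big)\bigg)
\end{equation}
operations (Theorem~\ref{thm.main}).
This is $o(\gamma^{-2}n\log n)$ as soon as $\gamma^{-2}/(\log\log n)^4\to\infty$, and the dependence on $1/\gamma$ is polylogarithmic for $\gamma^{-2}\leq G(n)$.
Problem~\ref{prob} is solved with $O(sn)$ further operations (Corollary~\ref{cor.threshold}).

Second, the factor $\|x\|_2$ in the error can be replaced by a distance to sparsity (Theorem~\ref{thm.sparse}).
If $Ax_0$ is $s$-sparse, then for $s\leq r\leq n$ we obtain entrywise error $\|x-x_0\|_2\sqrt{s/r}+n^{-10}$ in $\tilde O(rn/G(r))$ operations, however ill-conditioned $A$ may be.
With the larger budget $\tilde O(rn)$, the sampling methods above guarantee $1/\sqrt r$, and the guarantee of CountSketch can be as weak as $\|x-x_0\|_2\sqrt{n/r}$.
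In particular, an $s$-sparse product costs $\tilde O(sn/G(s))$.
For orthogonal $A$, the model case in~\cite{FGKKM}, it costs $\tilde O(n+sn/G(n))$.

We do not use fewer samples than~\cite{FGKKM}.
Instead, we add up the samples without reading them one at a time.
To this end, we draw them in blocks such that
\begin{itemize}
\item[(i)] only $O(n)$ different blocks can occur, so each can be preprocessed,
\item[(ii)] a block of $D$ samples has nearly the variance of $D$ independent samples, and
\item[(iii)] for $D\leq G(m)$, a weighted sum of the $D$ vectors in a block can be evaluated to high precision at polylogarithmic cost per row.
\end{itemize}
Properties (i) and (ii) come from a randomized Hadamard transform~\cite{AC} and a random Cayley graph~\cite{AR}.
For (iii), we encode the rows as coefficients of a polynomial and tabulate its values.
The addresses that are read depend on $x$, which is why the bound on sketch length does not apply.
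Algorithm~\ref{alg} collects the steps.

\begin{algorithm}[t]
\KwData{$A\in\mathbb{R}^{m\times n}$, $\rho\geq\|A\|_{2\to\infty}$, $\gamma\in(0,\rho]$, $\eta\in(0,1/2]$, stream of $x\in\mathbb{R}^n$}
\KwResult{An estimate $\hat\mu$ of each product $Ax$}
\medskip
\textit{Preprocessing step}\\
Let $d\in[n,2n)$ be a power of $2$, and put $\Lambda:=2\log(4md)$\\
Put $N:=\lceil(20\Lambda\rho/\gamma)^2\rceil$, $D:=\min\{N,\lceil m^{\beta/2}\rceil\}$ and $J:=\lceil N/D\rceil$\\
Find $U$ and $g_1,\ldots,g_D$ satisfying \eqref{eq.good}, and form the blocks $B^{(t)}$\\
Preprocess each $B^{(t)}$ by Lemma~\ref{lem.fast}, with exponent $\beta/2$ and $b:=\lceil\log_2(2N)\rceil$

\medskip
\textit{Streaming step}\\
Let $K$ be the least odd integer with $K\geq\log(m/\eta)$\\
Compute $\xi:=Ux$, and draw $JK$ independent uniform shifts $t$\\
For each shift, approximate $\frac1DB^{(t)}\xi^{(t)}$ by Lemma~\ref{lem.fast}\\
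Average in $K$ batches of size $J$, and return the entrywise median $\hat\mu$
\caption{Entrywise estimation from blocks of samples\label{alg}}
\end{algorithm}

These results are asymptotic.
The constant $c$ from our proof is very small, so we make no claim of practical speed, and the worst-case saving $G(n)$ falls short of a fixed power of $n$.

We count arithmetic operations, square roots and comparisons on reals, together with arithmetic and memory accesses on integers of $O(\log(mn))$ bits.
Digits of real numbers are extracted one bit at a time.
Implied constants may depend on $\beta$, and $\tilde O$ hides powers of $\log n$.
The matrix $A$ has at least two rows and two columns.
We decrease $c$ finitely many times, which only weakens each statement.

\subsection{Outline}

Section~\ref{sec.blocks} establishes (i) and (ii) and deduces the main theorem from (iii).
Section~\ref{sec.tables} proves (iii).
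Section~\ref{sec.sparse} iterates the estimator to obtain an error bound in terms of the distance to sparsity.

\section{Blocks of samples and the median of means}
\label{sec.blocks}

We keep the parameters of Algorithm~\ref{alg} and index $\mathbb{R}^d$ by the group $V:=\mathbb{F}_2^{\log_2d}$.
Let $U\in\{\pm1\}^{d\times n}$ consist of $n$ columns of the Walsh--Hadamard matrix, each multiplied by a sign.
Then $U^\top U=dI$, and $U$ can be applied in $O(n\log n)$ operations.
Put $B:=AU^\top$.
We require signs and elements $g_1,\ldots,g_D\in V$ such that
\begin{equation}
\label{eq.good}
\max_{i,t}|B_{it}|\leq\rho\sqrt\Lambda,
\qquad
\max_{\omega\in V\setminus\{0\}}\bigg|\frac1D\sum_{l\in[D]}(-1)^{\omega^\top g_l}\bigg|\leq\sqrt{\frac\Lambda D}.
\end{equation}
If these are chosen independently and uniformly, then by Hoeffding's inequality each individual bound fails with probability at most $2e^{-\Lambda/2}=1/(2md)$.
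The two conditions in \eqref{eq.good} are independent, so both hold with probability at least $1/4$.
They can be checked in $O(mn\log n)$ operations by fast Walsh--Hadamard transforms, and we redraw until they hold.

For $t\in V$, let $B^{(t)}\in\mathbb{R}^{m\times D}$ list the columns of $B$ with indices $t+g_1,\ldots,t+g_D$, and let $\xi^{(t)}\in\mathbb{R}^D$ list the corresponding entries of $\xi:=Ux$.

\begin{lemma}
\label{lem.variance}
Assume \eqref{eq.good}, fix $x\in\mathbb{R}^n$, and put $Y:=\frac1DB^{(t)}\xi^{(t)}$ with $t$ uniform in $V$.
Then for each $i\in[m]$,
\[
\mathbb{E}Y_i=(Ax)_i,
\qquad
\operatorname{Var}(Y_i)\leq\frac{\Lambda^2\rho^2\|x\|_2^2}{D},
\qquad
\mathbb{E}\|\xi^{(t)}\|_\infty^2\leq D\|x\|_2^2.
\]
\end{lemma}

\begin{proof}
Since $U^\top U=dI$, we have $\mathbb{E}\xi_t^2=\|x\|_2^2$, which gives the last claim.
Put $\phi(t):=B_{it}\xi_t$.
Then $\mathbb{E}\phi=\frac1d(AU^\top Ux)_i=(Ax)_i$ and $\mathbb{E}\phi^2\leq\Lambda\rho^2\|x\|_2^2$.
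Now $Y_i=\frac1D\sum_l\phi(t+g_l)$.
This averaging preserves the mean of $\phi$, and by \eqref{eq.good} it multiplies every other Fourier coefficient by a number of magnitude at most $\sqrt{\Lambda/D}$.
Parseval's identity gives $\operatorname{Var}(Y_i)\leq(\Lambda/D)\mathbb{E}\phi^2$.
\end{proof}

The next lemma is the precise form of (iii), and we prove it in Section~\ref{sec.tables}.
Here $\|F\|_{\max}$ denotes the largest magnitude of an entry of $F$.

\begin{lemma}
\label{lem.fast}
For each $\beta\in(0,1]$ there is $c>0$ with the following property.
Given $F\in\mathbb{R}^{m\times D}$ and an integer $b\geq\log_2(2D)$, one can preprocess $F$ in $O(bDm^{1+\beta})$ operations so that, for every $v\in\mathbb{R}^D$, the product $Fv$ can be computed to entrywise error $2^{-b}\|F\|_{\max}\|v\|_\infty$ in $O(b^4m(1+D/G(m)))$ operations.
Both steps are deterministic.
\end{lemma}

\begin{theorem}
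\label{thm.main}
The preprocessing step of Algorithm~\ref{alg} takes an expected
\[
O(mn\log n+m^{1+\beta}n\log N)
\]
operations, where $N=\Theta(\rho^2\gamma^{-2}\log^2(mn))$.
For every outcome of this step and every $x\in\mathbb{R}^n$, the following hold.
\begin{itemize}
\item[(a)]
With probability at least $1-\eta$, we have $\|\hat\mu-Ax\|_\infty\leq\gamma\|x\|_2$.
\item[(b)]
The streaming step takes $O(n\log n)$ operations to compute $\xi$, and
\[
O\bigg(m\Big(1+\frac{N}{G(m)}\Big)\log^4N\,\log\frac m\eta\bigg)
\]
operations for everything else.
\item[(c)]
If the sampled vectors $\xi^{(t)}$ are supplied only up to entrywise error $\zeta$, then (a) holds with the bound $\gamma\|x\|_2+2\rho\sqrt\Lambda\,\zeta$.
\end{itemize}
\end{theorem}

\begin{proof}
We prove (c), of which (a) is the case $\zeta=0$.
The error in $\xi^{(t)}$ changes each entry of $\frac1DB^{(t)}\xi^{(t)}$ by at most $\rho\sqrt\Lambda\,\zeta$.
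The approximation in Lemma~\ref{lem.fast} adds at most $\rho\sqrt\Lambda(\|\xi^{(t)}\|_\infty+\zeta)/(DN)$.
Fix $i\in[m]$ and a batch with shifts $t_1,\ldots,t_J$, and let $\overline Y$ be the exact average of the vectors $\frac1DB^{(t_j)}\xi^{(t_j)}$.
Then entry $i$ of the computed average differs from $(Ax)_i$ by at most $R+2\rho\sqrt\Lambda\,\zeta$, where
\[
R:=|\overline Y_i-(Ax)_i|+\frac{\rho\sqrt\Lambda}{DN}\cdot\frac1J\sum_{j\in[J]}\|\xi^{(t_j)}\|_\infty.
\]
Lemma~\ref{lem.variance} and Minkowski's inequality give
\[
(\mathbb{E}R^2)^{1/2}
\leq\bigg(\frac{\Lambda\rho}{\sqrt{JD}}+\frac{\rho\sqrt\Lambda}{N}\bigg)\|x\|_2
\leq\frac{2\Lambda\rho}{\sqrt N}\|x\|_2
\leq\frac\gamma{10}\|x\|_2.
\]
Hence $R>\gamma\|x\|_2$ with probability at most $1/100$.
These events are independent across batches, and the median violates the claimed bound only if more than half of them occur.
This has probability at most $2^K100^{-K/2}=5^{-K}\leq\eta/m$.
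A union bound over $i$ finishes the proof of (c).

For (b), note that $b=O(\log N)$, so the $JK$ products cost $O(Km(J+JD/G(m))\log^4N)$ operations.
This dominates the cost of the means and medians.
We have $JD\leq2N$, and $J\leq1+N/m^{\beta/2}\leq1+N/G(m)$ once $c\leq\beta/2$.
This gives (b).
Finally, the preprocessing step consists of finding \eqref{eq.good} and treating $d<2n$ blocks at a cost of $O(bDm^{1+\beta/2})$ each.
\end{proof}

To obtain \eqref{eq.main}, take $m=n$, $\rho=1$ and $\eta=n^{-10}$, and halve $c$ to absorb the factor $\log^2n$ in $N/G(n)$.
As in~\cite{FGKKM}, the probability is over fresh samples only, so each input may depend on all earlier outputs.

\begin{corollary}
\label{cor.threshold}
Suppose $0\leq\delta<\epsilon\leq\rho$, and put $\gamma:=(\epsilon-\delta)/3$.
For each $x\in\Sigma(A,s,\delta)$, one streaming step and $O(m+sn)$ further operations compute $h_\epsilon(Ax)$ exactly with probability at least $1-\eta$.
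\end{corollary}

\begin{proof}
Assume the event in Theorem~\ref{thm.main}(a).
If $|(Ax)_i|\geq\epsilon$, then $|\hat\mu_i|\geq\epsilon-\gamma>\delta+\gamma$, and at most $s$ entries of $\hat\mu$ exceed $\delta+\gamma$ in magnitude.
It therefore suffices to select the $s$ largest entries of $\hat\mu$ in magnitude, multiply $x$ by the corresponding rows of $A$, and threshold.
\end{proof}

\section{Fast streaming with symmetric polynomials}
\label{sec.tables}

Ordinary table lookup handles about $k$ columns with an address of $k$ symbols.
We will handle exponentially many.
The rows are indexed by monomials, so that each column becomes a polynomial.
Column $j$ is assigned a set $S_j$ of variables, and we arrange that every unwanted term arising from this column has unusually low degree in $S_j$.
The coefficients of typical monomials are then unaffected.

Several ingredients are borrowed.
The sets $S_j$ form a design in the sense of Nisan and Wigderson~\cite{NW}, and Fischer et al.~\cite{FLNRRS} used coordinate sums over nearly disjoint sets in a similar way to construct induced matchings.
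Splitting a product according to which side holds most of its degree is familiar from two-server private information retrieval~\cite{WY}.
Tabulating polynomials modulo small primes follows Kedlaya and Umans~\cite{KU}.
The first two propositions below are standard, the second being a form of straightening over the symmetric polynomials~\cite{GS}.
All three are proved at the end of the section.

Throughout, $k$ and $\ell$ are positive integers with $\ell\leq\frac14\exp(k/50)$.

\begin{proposition}
\label{prop.design}
There are $k$-element sets $S_1,\ldots,S_\ell\subseteq[100k]$ with $|S_j\cap S_{j'}|\leq k/20$ whenever $j\neq j'$.
They can be found in $2^{O(k)}$ operations.
\end{proposition}

Let $e_a$ denote the elementary symmetric polynomial of degree $a$ in $k$ variables.

\begin{proposition}
\label{prop.straighten}
Each monomial $z^\alpha$ in $k$ variables is an integer combination of products $z^\nu e_{a_1}(z)\cdots e_{a_t}(z)$ with $a_1,\ldots,a_t\in[k]$ and
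\[
\|\nu\|_\infty\leq k,
\qquad
0\leq t\leq\|\alpha\|_\infty,
\qquad
a_1+\cdots+a_t\leq\|\alpha\|_1.
\]
\end{proposition}

Now fix a prime $p>20k$ and variables $z=(z_1,\ldots,z_{100k})$.
Every function $\mathbb{F}_p^{100k}\to\mathbb{F}_p$ is represented by a unique polynomial with all exponents less than $p$, which we call its \textbf{interpolant}.
Define the set of typical exponents by
\[
\Omega:=\bigg\{\alpha\in\{0,\ldots,p-1\}^{100k}:\ 0.4k(p-1)<\sum_{i\in S_j}\alpha_i\leq0.6k(p-1)\ \text{ for all }j\in[\ell]\bigg\}.
\]
For $v\in\{0,1\}^\ell$, define the \textbf{address} $q_v=(q_{v,1},\ldots,q_{v,k})$ by
\[
q_{v,a}(z):=\sum_{j\in[\ell]}v_j\,e_a(z_{S_j}).
\]

\begin{proposition}
\label{prop.table}
It holds that $|\Omega|\geq p^{100k}/2$.
For every $F\in\mathbb{F}_p^{\Omega\times\ell}$ there is a function $\Phi\colon\mathbb{F}_p^{100k}\times\mathbb{F}_p^k\to\mathbb{F}_p$ such that, for all $v\in\{0,1\}^\ell$ and $\alpha\in\Omega$, the coefficient of $z^\alpha$ in the interpolant of $z\mapsto\Phi(z,q_v(z))$ equals $(Fv)_\alpha$.
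If $p=O(k)$, then $\Phi$ can be tabulated in $k^{O(k)}$ operations.
\end{proposition}

Thus at most two lookups per row determine the product with all $\ell$ columns.

\begin{proof}[Proof of Lemma~\ref{lem.fast}]
Put $\ell:=\lceil\min\{D,G(m)\}\rceil$ and $k:=\lceil50\log(4\ell)\rceil$.
Then $k=O(b)$, and $k\log k=O(c\log m+\log\log(m+16))$ with an absolute implied constant.
For small enough $c$, each of the quantities $k^{O(k)}$ below is therefore $O(m^\beta)$.
By the prime number theorem, there is an absolute constant $C$ such that the primes in $(20k,Ck]$ have product greater than $4^k$.
Each of them exceeds $4$, so we may select at most $k$ of them whose product still exceeds $4^k$.

Suppose first that $F$ has $\ell$ columns and integer entries in $[0,2^k)$, and that $v\in\{0,1\}^\ell$.
The entries of $Fv$ lie in $[0,4^k)$, so they are determined by their residues modulo the selected primes.
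For each such prime $p$, split the rows into groups of size $|\Omega|$, padding the last group with zeros, and tabulate $\Phi$ for each group.
This takes $mk^{O(k)}=O(m^{1+\beta})$ operations in all.

Given $v$, compute $q_v(z)$ for all $z\in\mathbb{F}_p^{100k}$ in $k^{O(k)}=O(m)$ operations.
These addresses serve every group.
Then look up $\Phi(z,q_v(z))$ for every group and every $z$, which takes at most $2(m+|\Omega|)=O(m)$ lookups.
Interpolate one variable at a time, using the inverse of the $p\times p$ Vandermonde matrix, at a cost of $O(kp)=O(k^2)$ operations per value.
By Proposition~\ref{prop.table}, this yields $Fv$ modulo $p$.
Running through the primes and applying the Chinese remainder theorem gives $Fv$ in $O(mk^3)$ operations.

In general, we may scale so that $\|F\|_{\max}=\|v\|_\infty=1$.
Round all entries toward zero to multiples of $2^{-2b}$.
This changes each entry of $Fv$ by at most $2D2^{-2b}\leq2^{-b}$.
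Separate positive and negative parts, and expand $2^{2b}F$ in base $2^k$ and $2^{2b}v$ in base $2$.
Split the columns into $\lceil D/\ell\rceil\leq1+D/G(m)$ sets of size $\ell$, again padding with zeros.
Each set contributes $O(b/k)$ matrices to preprocess and $O(b^2/k)$ products of the kind just treated.
These products cost $O(mb^2k^2)=O(mb^4)$ operations, which also covers extracting the bits of $v$ and recombining the results.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop.design}]
Identify $[100k]$ with $[k]\times[100]$, and identify a word in $[100]^k$ with its graph.
Put $i:=\lfloor k/20\rfloor+1$.
The fraction of words that agree with a given word in at least $i$ places is at most
\[
\binom ki100^{-i}\leq\Big(\frac{\mathrm{e}k}{100i}\Big)^i\leq\Big(\frac{\mathrm{e}}5\Big)^{k/20}\leq\exp(-k/50).
\]
A greedy scan of all words therefore selects at least $\ell$ of them.
\end{proof}

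\begin{proof}[Proof of Proposition~\ref{prop.straighten}]
We induct on $\|\alpha\|_2^2$.
By symmetry, assume $\alpha_1\geq\cdots\geq\alpha_k$, and put $\alpha_{k+1}:=0$.
If $\alpha_a-\alpha_{a+1}\leq1$ for all $a\in[k]$, then $\|\alpha\|_\infty\leq k$, and we take $\nu=\alpha$ and $t=0$.
Otherwise choose $a$ with $\alpha_a-\alpha_{a+1}\geq2$, and put $\alpha':=\alpha-\mathbf 1_{[a]}$.
Then
\begin{equation}
\label{eq.straighten}
z^\alpha=e_a(z)\,z^{\alpha'}-\sum_{\substack{I\subseteq[k],\ |I|=a\\I\neq[a]}}z^{\alpha'+\mathbf 1_I}.
\end{equation}
We have $\|\alpha'\|_\infty=\|\alpha\|_\infty-1$ and $\|\alpha'\|_1=\|\alpha\|_1-a$, so the induction hypothesis for $\alpha'$ handles the first term.
Each exponent $\alpha'+\mathbf 1_I$ has the same $1$-norm as $\alpha$, and its largest entry is at most $\|\alpha\|_\infty$.
Moreover,
\[
\|\alpha'+\mathbf 1_I\|_2^2=\|\alpha'\|_2^2+a+2\sum_{i\in I}\alpha'_i,
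\]
and $I=[a]$ is the unique maximizer of this expression because $\alpha'_a>\alpha'_{a+1}$.
So the induction hypothesis handles the remaining terms as well.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop.table}]
By Hoeffding's inequality, a uniformly random exponent violates the condition for a given $j$ with probability at most $2\exp(-k/50)$.
A union bound over $j\in[\ell]$ gives $|\Omega|\geq p^{100k}/2$.

Fix $j\in[\ell]$, and write $\deg_j$ for the total degree in the variables indexed by $S_j$.
Call a polynomial \emph{$j$-low} if its $\deg_j$ is at most $0.4k(p-1)$.
Passing to the interpolant amounts to repeatedly replacing $z_i^p$ by $z_i$, which does not increase $\deg_j$.
Hence the interpolant of a $j$-low polynomial has coefficient zero at every exponent in $\Omega$.

Put $u_a:=e_a(z_{S_j})$ and $w_a:=\sum_{j'\neq j}v_{j'}e_a(z_{S_{j'}})$.
The elementary symmetric polynomials are multilinear, so Proposition~\ref{prop.design} gives
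\begin{equation}
\label{eq.split}
q_{v,a}=v_ju_a+w_a,
\qquad
\deg_ju_a=a,
\qquad
\deg_jw_a\leq k/20.
\end{equation}

Encode column $j$ as $F_j(z):=\sum_{\alpha\in\Omega}F_{\alpha j}z^\alpha$.
Apply Proposition~\ref{prop.straighten} in the variables $z_{S_j}$, carrying the other variables along.
This writes $F_j$ as an $\mathbb{F}_p$-linear combination of products $\pi=z^\nu u_{a_1}\cdots u_{a_t}$ with
\[
\deg_jz^\nu\leq k^2,
\qquad
t\leq p-1,
\qquad
W:=a_1+\cdots+a_t\leq0.6k(p-1).
\]
For $I\subseteq[t]$, put $a(I):=\sum_{i\in I}a_i$.
With new variables $y=(y_1,\ldots,y_k)$, define
\[
\pi_I(z,y):=z^\nu\prod_{i\in I}y_{a_i}\prod_{i\in[t]\setminus I}(u_{a_i}-y_{a_i}),
\qquad
\Psi_\pi:=\sum_{I:\,a(I)>W/2}\pi_I.
\]
These polynomials do not depend on $v$, and $\sum_{I\subseteq[t]}\pi_I=\pi$.

We claim that $\Psi_\pi(z,q_v(z))-v_j\pi(z)$ is $j$-low.
If $v_j=0$, then by \eqref{eq.split} it equals
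\[
\sum_{I:\,a(I)>W/2}z^\nu\prod_{i\in I}w_{a_i}\prod_{i\notin I}(u_{a_i}-w_{a_i}).
\]
If $v_j=1$, then it equals
\[
-\sum_{I:\,a(I)\leq W/2}z^\nu\prod_{i\in I}(u_{a_i}+w_{a_i})\prod_{i\notin I}(-w_{a_i}).
\]
In each summand of either expression, the factors that contain some $u_{a_i}$ have indices $a_i$ summing to at most $W/2$.
Since $k\leq(p-1)/20$, each summand has $\deg_j$ at most
\[
k^2+\frac{tk}{20}+\frac W2\leq(0.05+0.05+0.3)\,k(p-1)=0.4k(p-1).
\]
This proves the claim.

Let $\Phi_j$ be obtained from the expansion of $F_j$ by replacing each $\pi$ with $\Psi_\pi$, and put $\Phi:=\sum_j\Phi_j$.
By the claim, $\Phi_j(z,q_v(z))-v_jF_j(z)$ is $j$-low for every $j$.
So for $\alpha\in\Omega$, the coefficient of $z^\alpha$ in the interpolant of $\Phi(z,q_v(z))$ is $\sum_jv_jF_{\alpha j}=(Fv)_\alpha$.

It remains to bound the cost.
The expansions are computed modulo $p$ from \eqref{eq.straighten} by dynamic programming over the $p^k$ exponents, and each has at most $(k+1)^kp^k$ distinct terms.
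There are at most $\ell p^{100k}$ monomials to expand, each $\Psi_\pi$ has at most $2^p$ summands, and the table has $p^{101k}$ entries.
For $p=O(k)$, direct evaluation takes $k^{O(k)}$ operations.
\end{proof}

\section{Error in terms of the distance to sparsity}
\label{sec.sparse}

The error in Theorem~\ref{thm.main} does not shrink when $Ax$ is sparse, and Corollary~\ref{cor.threshold} pays $O(sn)$ operations to remove it.
We now address both points by running iterative hard thresholding~\cite{BD} with Algorithm~\ref{alg} as its estimator.
Define
\[
\tau_s(x):=\min\Big\{\sqrt s\,\|x-x_0\|_2+\|f\|_2:\ Ax_0-f\text{ is $s$-sparse}\Big\}.
\]
This allows for noise both in the input and in the output, and it vanishes when $Ax$ is $s$-sparse.
The exponent $10$ below may be replaced by any constant.

\begin{theorem}
\label{thm.sparse}
Let $A\in\mathbb{R}^{n\times n}$ satisfy $\|A\|_{2\to\infty}\leq1$, and let $1\leq s\leq r\leq n$.
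After an expected $O(n^3)$ operations of preprocessing, one can compute for each unit vector $x$ a vector $\hat y$ such that
\[
\|\hat y-Ax\|_\infty\leq\frac{\tau_s(x)}{\sqrt r}+n^{-10}
\]
with probability at least $1-n^{-10}$.
The number of operations per vector is
\begin{itemize}
\item[(a)] $\tilde O(rn/G(r))$ for arbitrary $A$, and
\item[(b)] $\tilde O(n+rn/G(n))$ for orthogonal $A$.
\end{itemize}
\end{theorem}

\begin{proof}
We first replace $A$ by a matrix with a bounded inverse.
In case (a), let $T$ be the Cholesky factor with $TT^\top=AA^\top+I$.
In case (b), put $T:=A$.
In both cases,
\begin{equation}
\label{eq.T}
\|T\|_{2\to\infty}\leq\sqrt2,
\qquad
\|T^{-1}\|_{2\to2}\leq1,
\qquad
\|T^{-1}A\|_{2\to2}\leq1.
\end{equation}
In case (a), the first bound is read off the diagonal of $TT^\top$, and the others follow from $(T^{-1}A)(T^{-1}A)^\top+T^{-1}(T^{-1})^\top=I$.
Preprocess $T$ by Algorithm~\ref{alg} with $\beta=1/2$, $\rho=\sqrt2$, $\gamma=1/(8\sqrt r)$ and $\eta=n^{-15}$.
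Then $r\leq N=\tilde O(r)$.
Put $\theta:=n^{-13}$ and $\zeta:=\theta/(2\rho\sqrt\Lambda)$.

Start from $y_0:=0$.
In round $i$, run the streaming step on $T^{-1}(Ax-y_i)$ with fresh shifts, obtaining an estimate $\hat\mu_i$ of $Ax-y_i$.
We never form this input vector; we explain below how to supply the sampled entries of its image under $U$ to within $\zeta$.
Let $\hat y_i$ be $y_i+\hat\mu_i$ with its entries clipped to $[-1,1]$, and let $y_{i+1}$ retain the $s$ largest entries of $\hat y_i$ in magnitude.
The output is $\hat y_L$, where $L:=\lceil\log_2(1/\theta)\rceil$.

\emph{Accuracy.}
Let $x_0$ and $f$ attain $\tau:=\tau_s(x)$.
Write $Ax=v+w$, where $v:=Ax_0-f$ is $s$-sparse and $w:=A(x-x_0)+f$.
By \eqref{eq.T} and $\|A\|_{2\to\infty}\leq1$,
\[
\|T^{-1}w\|_2\leq\tau,
\qquad
\|w_I\|_2\leq\sqrt2\,\tau\quad\text{whenever }|I|\leq2s.
\]
Put $\Delta_i:=\|y_i-v\|_2$, so that the input in round $i$ has norm at most $\Delta_i+\tau$.
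Clipping does not increase the error, since $\|Ax\|_\infty\leq1$.
By Theorem~\ref{thm.main}(c), with probability at least $1-(L+1)n^{-15}\geq1-n^{-10}$, all rounds satisfy
\begin{equation}
\label{eq.round}
\|\hat y_i-Ax\|_\infty\leq\gamma(\Delta_i+\tau)+\theta.
\end{equation}
Let $I$ be the union of the supports of $y_{i+1}$ and $v$.
Since $y_{i+1}$ is a best $s$-sparse approximation of $\hat y_i$, we have $\|(\hat y_i-y_{i+1})_I\|_2\leq\|(\hat y_i-v)_I\|_2$.
Using $2\sqrt{2s}\,\gamma\leq1/2$, we get
\begin{align*}
\Delta_{i+1}
\leq2\|(\hat y_i-v)_I\|_2
&\leq2\sqrt2\,\tau+2\sqrt{2s}\,\big(\gamma(\Delta_i+\tau)+\theta\big)\\
&\leq\tfrac12\Delta_i+\tfrac72\tau+3\sqrt n\,\theta.
\end{align*}
The choice $x_0=f=0$ shows that $\tau\leq\sqrt s$.
Restricting $v=Ax-w$ to its support then gives $\Delta_0\leq\sqrt s+\sqrt2\,\tau\leq3\sqrt n$.
Hence $\Delta_L\leq7\tau+9\sqrt n\,\theta$, and \eqref{eq.round} yields
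\[
\|\hat y_L-Ax\|_\infty\leq8\gamma\tau+3\sqrt n\,\theta\leq\frac\tau{\sqrt r}+n^{-10}.
\]

\emph{Cost.}
There are $O(\log n)$ rounds.
Apart from supplying the samples, each costs $\tilde O(n+rn/G(n))$ by Theorem~\ref{thm.main}(b), which is within both claimed bounds.
The samples are $JKD=\tilde O(r)$ entries of
\[
UT^{-1}(Ax-y_i)=Px-Qy_i,
\qquad
P:=UT^{-1}A,
\qquad
Q:=UT^{-1}.
\]
We precompute $P$ and $Q$.
Their entries have magnitude at most $\sqrt n$ by \eqref{eq.T}, and the entries of $x$ and $y_i$ have magnitude at most $1$.
So Lemma~\ref{lem.fast} attains precision $\zeta$ for these products with $b=O(\log n)$.

In case (a), for each shift $t$ we preprocess the $D\times2n$ matrix formed by rows $t+g_1,\ldots,t+g_D$ of $[P,\,-Q]$.
The samples for a round then cost $\tilde O(JKDn/G(D))=\tilde O(rn/G(D))$ operations.
Since $D\geq r^{1/4}$, we have $G(D)\geq G(r)^{1/4}$, and dividing $c$ by $4$ gives (a).

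In case (b), we have $P=U$, so $Px$ costs $O(n\log n)$ operations.
Since $y_i$ is $s$-sparse, the required entries of $Qy_i$ can be computed directly in $\tilde O(rs)$ operations.
Alternatively, Lemma~\ref{lem.fast} gives all of $Qy_i$ in $\tilde O(n^2/G(n))$ operations.
The smaller of these two costs is at most their geometric mean, which is $\tilde O(rn/\sqrt{G(n)})$.
Halving $c$ gives (b).

Finally, computing $T$, $P$ and $Q$ takes $O(n^3)$ operations, and building all the tables takes $\tilde O(n^{5/2})$.
\end{proof}

\end{document}
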